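# When Small Scenario Groups Give Exact Bounds for Stochastic Mixed-Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sandıkçı, Kong and Schaefer showed that averaging the values of all $k$-scenario subproblems of a two-stage stochastic mixed-integer program gives lower bounds that are nondecreasing in $k$ and exact when $k$ is the number of scenarios $K$. We divide the probability of each scenario optimally among its groups and determine when the resulting bounds are exact at a level $\eta$ independent of $K$. We assume rational data, feasibility and bounded pair subproblems. Let $k_1$ first-stage variables be integer, and let $r$ continuous ones enter the second stage. For continuous recourse, $\eta=2^{k_1}(r+1)$. For mixed-integer recourse with $r=0$ and binary first-stage integer variables, $\eta=2^{k_1}$. For general integer variables with $r=0$, integral technology matrices and a fixed integral recourse matrix $W$, the level depends only on $k_1$ and $W$. Lagrange multipliers lower each level to $\eta-k_1-r$. The first two levels are best possible, with and without multipliers. When $r>0$ and the recourse has integer variables, no level below $K$ suffices in general. In the three positive cases, we also prove that level $k\ge\eta$ of the original hierarchy closes at least the fraction $\binom{k-1}{\eta-1}/\binom{K-1}{\eta-1}$ of the gap left by level 1. This fraction is sharp in the first two cases.

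## 1 Introduction

We study the two-stage stochastic mixed-integer program (SMIP) with extensive form

$$
\begin{aligned}
(EF)\qquad RP=\min\quad & c^Tx+\sum_{i=0}^K p_i d_i^Ty_i\\
\text{s.t.}\quad & Ax=b,\quad x\in\mathbb X,\\
& T_ix+W_iy_i=h_i,\quad y_i\in\mathbb Y,\qquad i=0,\dots,K.
\end{aligned}
$$

Here $\mathbb X=\mathbb R_+^{n_1-k_1}\times\mathbb Z_+^{k_1}$, $\mathbb Y=\mathbb R_+^{n_2-k_2}\times\mathbb Z_+^{k_2}$, and $W_i\in\mathbb R^{m_2\times n_2}$. Scenario $i$ has probability $p_i$ and recourse function $Q_i(x)$. Scenario 0 is the *reference scenario*, and $p_0=0$ is allowed. We write $WS$ for the wait-and-see value.

Extending the pair subproblems of Birge [5], Sandıkçı, Kong and Schaefer [24] solve one subproblem for every group of $k$ scenarios and average the values to obtain $EGSO(k)$. Their main theorem is

$$WS\le EGSO(1)\le EGSO(2)\le\cdots\le EGSO(K)=RP.\tag{1}$$

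It guarantees exactness only for the subproblem that is $(EF)$ itself, and it does not say how much of the gap a lower level closes.

Later work extended (1) to multistage programs [19], replaced the family of all groups by partitions [3, 25], and optimized the partition [23]. Maggioni and Pflug [20] observed that every representation of the distribution as a mixture gives a lower bound. Groups have also been combined with dual decomposition [6, 11] and the L-shaped method [14]; see the survey [21]. To our knowledge, none of these works gives a group size independent of $K$ at which the subproblem values of an SMIP add up to $RP$. Other exact methods change the subproblems, by aggregating scenarios [26] or by using nonlinear multipliers [7, 27].

We keep the feasible sets of the subproblems in [24] and change only their linear objectives. Optimizing the scenario weights gives a bound $WGSO(k)$. Optimizing Lagrange multipliers as well gives $LGSO(k)$.

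Let $r$ be the number of continuous first-stage variables with a nonzero column in some $T_i$, and let $\ell=k_1+r$. Let $D$ be a positive integer such that $DB^{-1}T_i$ is integral for every $i$ and every nonsingular $m_2\times m_2$ submatrix $B$ of $[W_i\ \ I]$. We distinguish three cases.

| Case | Condition | Level $\eta$ |
|---|---|---|
| (C1) | $k_2=0$ | $2^{k_1}(r+1)$ |
| (C2) | $r=0$, and the first-stage constraints force all integer first-stage variables to be binary | $2^{k_1}$ |
| (C3) | $r=0$ | $(2n_2D)^{k_1}$ |

If all $T_i$ and $W_i$ are integral, the least common multiple of the nonzero minors of the $W_i$ can serve as $D$. With a fixed recourse matrix, this number depends on that matrix alone.

Suppose that the data are rational, $(EF)$ is feasible and the pair subproblems are bounded. In each of the three cases with $\eta\le K$, Theorem 1 replaces (1) by

$$WS\le EGSO(k)\le WGSO(k)\le LGSO(k)\le RP,\qquad WGSO(\eta)=LGSO(\eta-\ell)=RP.$$

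For example, with two integer first-stage variables, $r=0$ and continuous recourse, groups of two give $LGSO(2)=RP$ for every $K\ge2$. Both levels are sharp in (C1) and (C2). In (C3), the growth rate $D^{k_1}$ is sharp for fixed $k_1$. The only remaining case is $r>0$, $k_2>0$, and there the entire gap can survive up to level $K-1$.

Theorem 2 concerns the unmodified hierarchy. In the same three cases, it complements (1) with

$$(k+1-\eta)\,[EGSO(k+1)-EGSO(1)]\le k\,[EGSO(k)-EGSO(1)].$$

This gives a guaranteed rate of convergence and a monotone hierarchy of upper bounds. We also disprove the conjecture of [24] that the increments of $EGSO$ are nonincreasing.

Several ingredients are known. For $k_1=k_2=0$, exactness follows from Carathéodory's theorem applied to subgradients, or from linear programming duality if multipliers are allowed. The number $2^{k_1}(r+1)$ is the mixed-integer Helly number [1, 15]. It has been used to bound the number of points in optimality certificates [2, 4], whereas we bound the number of *summands* in an objective. For (C3), we use convexity of value functions on residue classes, an idea developed in [9, 10, 16, 18].

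Section 2 defines the subproblems. Section 3 develops the lower bounds and shows that their levels are tight. Section 4 treats the original hierarchy and the upper bounds. Section 5 discusses computation, and Section 6 concludes.

## 2 Weighted group subproblem

Let $S=\{1,\dots,K\}$, and let $\mathcal P_k(\Gamma)$ be the family of $k$-element subsets of $\Gamma\subseteq S$. We take $p_i>0$ for $i\in S$ and put $\pi_i=p_i/(1-p_0)$. The vector $\pi^\Gamma$ agrees with $\pi$ on $\Gamma$ and is zero elsewhere. For $i\in S$, the *cost* of a solution in scenario $i$ is

$$u_i=c^Tx+p_0d_0^Ty_0+(1-p_0)d_i^Ty_i .$$

The objective of $(EF)$ is then $\pi^Tu$. The reference scenario is *void* if $p_0=0$ and all its data are zero, which amounts to using no reference scenario.

**Definition 1** *For a nonempty $\Gamma\subseteq S$, a vector $t\in\mathbb R_+^K$ supported in $\Gamma$, and $\lambda\in\mathbb R^{n_1}$, the weighted group subproblem is*

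$$
\begin{aligned}
z(\Gamma,t,\lambda)=\inf\quad&\sum_{i\in\Gamma}t_iu_i+\lambda^Tx\\
\text{s.t.}\quad&Ax=b,\quad x\in\mathbb X,\\
&T_ix+W_iy_i=h_i,\quad y_i\in\mathbb Y,\qquad i\in\Gamma\cup\{0\}.
\end{aligned}
$$

**Definition 2** (Sandıkçı et al. [24]) *The group subproblem $GR(\Gamma)$ is the case $\lambda=0$, $t=\pi^\Gamma/\sum_{i\in\Gamma}\pi_i$. Its value is denoted $z^*(\Gamma)$. The problems $GR(\{i\})$ are the pair subproblems.*

In this notation, the bound of [24] is

$$EGSO(k)=\binom{K-1}{k-1}^{-1}\sum_{\Gamma\in\mathcal P_k(S)}z(\Gamma,\pi^\Gamma,0).\tag{2}$$

**Standing assumption.** *All data are rational, $(EF)$ is feasible, and $z^*(\{i\})$ is finite for each $i\in S$.*

We need neither relatively complete recourse nor bounded feasible sets. Every feasible solution of $GR(\Gamma)$ satisfies

$$u_i\ge z^*(\{i\}),\qquad i\in\Gamma,\tag{3}$$

so $z(\Gamma,t,0)$ is finite.

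We use two published results.

* **Meyer's theorem** [22]. The convex hull of the mixed-integer points of a rational polyhedron is a rational polyhedron. In particular, a linear function that is bounded below on a nonempty set of this kind attains its minimum there.
* **The mixed-integer Helly theorem** [1, 15]. A finite family of convex sets in $\mathbb R^{k_1+r}$ has a common point in $\mathbb Z^{k_1}\times\mathbb R^r$ if every subfamily with at most $2^{k_1}(r+1)$ members has one.

By Meyer's theorem, $z(\Gamma,\cdot,\cdot)$ is polyhedral and concave. As an infimum of linear functions, it is also positively homogeneous and superadditive.

## 3 Lower bounds from weighted group subproblems

**Definition 3** *For $1\le k\le K$, a $k$-split is a family $(t^\Gamma,\lambda^\Gamma)_{\Gamma\in\mathcal P_k(S)}$ in which $t^\Gamma\ge0$ is supported in $\Gamma$ and*

$$\sum_\Gamma t^\Gamma=\pi,\qquad\sum_\Gamma\lambda^\Gamma=0.$$

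*Its value is $\sum_\Gamma z(\Gamma,t^\Gamma,\lambda^\Gamma)$. We define $LGSO(k)$ as the largest value of a $k$-split, and $WGSO(k)$ as the largest value of a $k$-split with all $\lambda^\Gamma=0$.*

Substituting an optimal solution of $(EF)$ into every subproblem shows that no split has value above $RP$. Both maxima are attained, because the objective is polyhedral, concave and bounded above. By (2), $EGSO(k)$ is the value of the *equal split* $t^\Gamma=\pi^\Gamma/\binom{K-1}{k-1}$, $\lambda^\Gamma=0$.

### 3.1 Properties of $WGSO$ and $LGSO$

We show that each facet of a suitable polyhedron of scenario costs involves few scenarios. Linear programming duality then turns the facets into a split. The first step removes infeasibility by an exact penalty. The following lemma is known (see [12]), and we include a short proof.

**Lemma 1** *Let $Z$ be the set of mixed-integer points of a rational polyhedron, and let $\gamma$ be a rational vector. Let $\sigma(w)$ be a sum of absolute values of rational affine functions. If $z=\min\{\gamma^Tw:w\in Z,\ \sigma(w)=0\}$ is finite, then for all sufficiently large $L$,*

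$$\gamma^Tw+L\sigma(w)\ge z\qquad\text{for all }w\in Z.$$

**Proof.** By Meyer's theorem,

$$H=\operatorname{conv}\{(\alpha,s):\alpha\ge\gamma^Tw,\ s\ge\sigma(w)\text{ for some }w\in Z\}$$

is a polyhedron. It lies in the half-plane $s\ge0$. Hence its points with $s=0$ are convex combinations of generating points with $s=0$, and $\min\{\alpha:(\alpha,s)\in H,\ s\le0\}=z$. Duality gives $L_0\ge0$ such that $\alpha+L_0s\ge z$ on $H$. Every $L\ge L_0$ works. □

For the rest of this subsection, except in part (i) of Theorem 1, assume that one of (C1)–(C3) holds. Let $\hat x\in\mathbb R^\ell$ consist of the $k_1$ integer first-stage variables and the $r$ continuous ones that enter the second stage. Then $T_ix=\hat T_i\hat x$ for a submatrix $\hat T_i$ of $T_i$. Put $V=\{0,1\}^{k_1}$ in (C2), and $V=\mathbb Z_+^{k_1}\times\mathbb R_+^r$ otherwise. For $v\in V$, define

$$
\begin{aligned}
q_A(v)&=\min\{c^Tx+L\|Ax-b\|_1:x\in\mathbb X,\ \hat x=v\},\\
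q_i(v)&=\min\{\kappa_id_i^Ty+L\|h_i-\hat T_iv-W_iy\|_1:y\in\mathbb Y\},\qquad i=0,\dots,K,\\
g_i(v)&=q_A(v)+q_0(v)+q_i(v),\qquad i\in S,
\end{aligned}
$$

where $\kappa_0=p_0$ and $\kappa_i=1-p_0$ for $i\in S$.

**Corollary 1** *For a sufficiently large integer $L$:*

*(a) all these minima are finite and attained;*

*(b) every feasible solution of $GR(\Gamma)$ has $\hat x\in V$ and $u_i\ge g_i(\hat x)$ for $i\in\Gamma$;*

*(c) $\min_{v\in V}\pi^Tg(v)=RP$.*

**Proof.** Apply Lemma 1 to each pair subproblem, with $\sigma$ the $\ell_1$ norm of the residual of all its equations. This gives $g_i\ge z^*(\{i\})$ on $V$. Each of the three terms of $g_i$ is less than $+\infty$, so each is finite. Each is the value of a linear program or, when $r=0$, of a rational mixed-integer program. This proves (a).

Part (b) holds because feasible solutions have zero residuals. Applied to an optimal solution of $(EF)$, it gives "$\le$" in (c). For "$\ge$", apply Lemma 1 to $(EF)$, giving weight $\pi_i$ to the residual of scenario $i\in S$ and weight one to the other residuals. □

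Fix such an $L$. The function $q_A$ is convex, since only continuous variables are minimized in its definition. In (C1), the same holds for every $q_i$. In (C3), we use the following substitute. It is a mixed-integer version of the periodic convexity in [9, 10, 16, 18], and its proof uses the classical device of rounding down Carathéodory coefficients [8].

**Lemma 2** *In (C3), if $v,v'\in V$ and $v\equiv v'\pmod{2n_2D}$, then*

$$2g_i\Big(\frac{v+v'}2\Big)\le g_i(v)+g_i(v'),\qquad i\in S.$$

**Proof.** It suffices to prove the inequality for each $q_i$, $0\le i\le K$. With $M=[W_i\ \ I]$,

$$q_i(v)=\min\{\kappa_id_i^Ty+L\|s\|_1:M(y,s)=h_i-\hat T_iv,\ y\in\mathbb Y,\ s\in\mathbb R^{m_2}\}.$$

Let $\zeta$ and $\zeta'$ be optimal vectors $(y,s)$ for $v$ and $v'$. Write $v-v'=2n_2D\gamma$ with $\gamma$ integral, and let $O$ be a closed orthant containing $\zeta'-\zeta$. The polyhedron

$$H=\{f\in O:Mf=D\hat T_i\gamma\}$$

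is pointed, has dimension at most $n_2$, and contains $(\zeta'-\zeta)/(2n_2)$. Its vertices are basic solutions, so they are integral by the choice of $D$.

By the Minkowski–Weyl and Carathéodory theorems,

$$\zeta'-\zeta=\sum_{j=0}^{n_2}\mu_jf^j+f^\infty,\qquad\mu_j\ge0,\qquad\sum_j\mu_j=2n_2,$$

where the $f^j$ are vertices of $H$ and $f^\infty\in O$. Since $\sum_j\lfloor\mu_j\rfloor>2n_2-(n_2+1)$, there are integers $0\le\nu_j\le\mu_j$ with sum $n_2$.

Put $f=\sum_j\nu_jf^j$. Then $f$ is integral, $Mf=\hat T_i(v-v')/2$, and both $f$ and $\zeta'-\zeta-f$ belong to $O$. Therefore $\zeta+f$ and $\zeta'-f$ lie coordinatewise between $\zeta$ and $\zeta'$, and both are feasible for $(v+v')/2$. Their sum is $\zeta+\zeta'$. The objective is separable and convex, so their total cost is at most $q_i(v)+q_i(v')$. □

The next lemma is the main step.

**Lemma 3** *Let $a\in\mathbb R^K_+$ have support $J$, and let $\lambda\in\mathbb R^\ell$. Let $V^*$ be the set of minimizers of $a^Tg(v)+\lambda^Tv$ over $V$. Then at most $\eta$ of the vectors*

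$$\Phi(v)=(1,v,g_J(v)),\qquad v\in V^*,$$

*are linearly independent.*

**Proof.** Suppose that $\bar v=\sum_j\mu_jv^j\in V$ is a convex combination of points of $V^*$, and that $g_i(\bar v)\le\sum_j\mu_jg_i(v^j)$ for all $i\in J$. Since $a_i>0$ on $J$, a strict inequality would give $\bar v$ an objective value below the minimum. Hence

$$\bar v\in V^*\qquad\text{and}\qquad\Phi(\bar v)=\sum_j\mu_j\Phi(v^j).\tag{4}$$

Now let $v^1,\dots,v^N\in V^*$ have linearly independent images under $\Phi$.

*Case (C1).* Suppose that $N>\eta$, and put $C_j=\operatorname{conv}\{v^l:l\ne j\}$. Any $\eta$ of these sets have one of the points $v^l$ in common. By the Helly theorem, all of them have a common point $\bar v\in\mathbb Z^{k_1}\times\mathbb R^r$. This point is nonnegative, so $\bar v\in V$.

By convexity and (4), for each $j$ the vector $\Phi(\bar v)$ is a combination of the $\Phi(v^l)$ with $l\ne j$. The coefficients in such a combination are unique, so they all vanish. This is impossible, because the first coordinate of $\Phi(\bar v)$ is 1.

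*Case (C2).* Here $N\le|V|=\eta$.

*Case (C3).* The set $V'=V^*\cap\operatorname{conv}\{v^1,\dots,v^N\}$ is finite. The additive group $\Lambda$ generated by $\Phi(V')$ is finitely generated and torsion-free. Thus it is free, and its rank is at least $N$.

Let $v,v'\in V'$ be congruent modulo $2n_2D$. By Lemma 2 and (4), their midpoint $\bar v$ belongs to $V'$, and

$$\Phi(v)-\Phi(v')=2\big(\Phi(\bar v)-\Phi(v')\big)\in2\Lambda.$$

So $\Lambda/2\Lambda$ is spanned over the two-element field by at most one vector per residue class. Its dimension equals the rank of $\Lambda$, which gives $N\le(2n_2D)^{k_1}$. □

Define

$$\hat P=\operatorname{conv}\{(v,u)\in V\times\mathbb R^K:u\ge g(v)\},$$

and let $P$ be its projection onto the $u$-coordinates. By Corollary 1(a), the set inside the braces is a projection of the mixed-integer points of a rational polyhedron. Thus $\hat P$ and $P$ are polyhedra. Both are full-dimensional. Every inequality $a^Tu+\lambda^Tv\ge\beta$ valid for $\hat P$ has $a\ge0$.

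**Lemma 4** *In every facet-defining inequality of $\hat P$, at most $\eta-\ell$ of the variables $u_i$ have nonzero coefficients. For $P$, the number is at most $\eta$.*

**Proof.** Let $a^Tu+\lambda^Tv\ge\beta$ define a facet of $\hat P$, and let $J$ be the support of $a$. The generating points on this facet affinely span its hyperplane. Their projections onto $(v,u_J)$ therefore span a hyperplane of $\mathbb R^{\ell+|J|}$, so $\ell+|J|$ of these projections are affinely independent. Each such point has $v\in V^*$ and $u_J=g_J(v)$, since the inequality is valid and tight there. Lemma 3 gives $\ell+|J|\le\eta$.

For a facet $a^Tu\ge\beta$ of $P$, the same argument gives $|J|$ minimizers $v$ of $a^Tg$ with affinely independent vectors $g_J(v)$. Their images under $\Phi$ are linearly independent, so $|J|\le\eta$. □

Note that $\eta-\ell\ge1$ in all three cases. We can now prove the main result.

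**Theorem 1** *Under the standing assumption, the following hold for any reference scenario and $1\le k\le K$.*

*(i) $WS\le EGSO(k)\le WGSO(k)\le LGSO(k)\le RP$, and both new bounds are nondecreasing in $k$.*

*(ii) In each of (C1)–(C3),*

$$WGSO(k)=RP\ \text{ for }k\ge\eta,\qquad LGSO(k)=RP\ \text{ for }k\ge\eta-\ell.$$

*These equalities are attained by splits with at most $K$ and $K+\ell$ nonzero members, respectively.*

**Proof.** *Step 1: part (i).* The first inequality is in (1), and the others were noted after Definition 3. Given a $k$-split with $k<K$, assign each group to a superset of size $k+1$, and add the pairs $(t^\Gamma,\lambda^\Gamma)$ assigned to the same superset. Enlarging a group adds constraints, and $z$ is superadditive. Thus the resulting $(k+1)$-split has at least the same value.

*Step 2: exactness of $LGSO$.* By Corollary 1(c), $RP=\min\{\pi^Tu:(v,u)\in\hat P\}$. Write the facets $F$ of $\hat P$ as $(a^F)^Tu+(\lambda^F)^Tv\ge\beta_F$. A basic optimal dual solution gives numbers $w_F\ge0$, at most $K+\ell$ of them positive, with

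$$\sum_Fw_Fa^F=\pi,\qquad\sum_Fw_F\lambda^F=0,\qquad\sum_Fw_F\beta_F=RP.$$

Let $k\ge\eta-\ell$. By Lemma 4, each facet can be assigned to a group $\Gamma\in\mathcal P_k(S)$ that contains the support of $a^F$. Let $(t^\Gamma,\lambda^\Gamma)$ be the sum of $w_F(a^F,\lambda^F)$ over the facets assigned to $\Gamma$, with zero multipliers on the variables outside $\hat x$. This is a $k$-split.

By Corollary 1(b), every feasible solution of $GR(\Gamma)$ satisfies each inequality assigned to $\Gamma$, with $v=\hat x$. Hence $z(\Gamma,t^\Gamma,\lambda^\Gamma)$ is at least the sum of the corresponding $w_F\beta_F$. Summing over $\Gamma$ shows that the split has value at least $RP$.

*Step 3: exactness of $WGSO$.* Repeat Step 2 with $P$ in place of $\hat P$ and $k\ge\eta$. No multipliers occur, and a basic dual solution has at most $K$ positive components. □

### 3.2 Lower bounds in earlier work

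The bounds based on all groups [24], on partitions [3, 23, 25], and on Lagrangian duals of clusters [6, 11] give each scenario its conditional probability within its group. For two-stage problems, they have the form

$$\sum_{1\le|\Gamma|\le k}z(\Gamma,\alpha_\Gamma\pi^\Gamma,\lambda^\Gamma),\qquad\alpha\ge0,\quad\sum_{\Gamma\ni i}\alpha_\Gamma=1\ \ (i\in S),\quad\sum_\Gamma\lambda^\Gamma=0.\tag{5}$$

Enlarging the small groups as in Step 1 shows that $LGSO(k)$ is at least (5). With a void reference scenario, $WGSO(k)$ is also at least every mixture bound of [20] whose components have at most $k$ atoms.

The next example shows that (5) has no analogue of Theorem 1(ii), even with the best groups and multipliers.

All our examples have $c=0$, a void reference scenario and $p_i=1/K$, and we specify them through the functions $Q_i$. Inequalities are converted to equations with slack variables. A multiplier on the slack $1-x_j$ of a binary variable can be substituted out, because the resulting constants cancel in a split. Scenarios with the same $Q_i$ can be made distinct by a cost-free variable constrained to equal $i$.

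**Proposition 1** *For every $K\ge2$, there is an instance with two binary first-stage variables and continuous recourse such that $WS=0$ and $WGSO(2)=RP>0$, while every bound (5) is at most $\frac{k-1}{K-1}RP$.*

**Proof.** Let $Q_1(x)=(K-1)|x_1-x_2|$ and $Q_i(x)=|x_1+x_2-1|$ for $i\ge2$. On $\{0,1\}^2$, the two absolute values sum to 1. Hence $WS=0$ and $RP=(K-1)/K$.

In each group $\{1,i\}$, take $t_1=1/(K(K-1))$ and $t_i=1/K$, and give zero weights to the other groups. Each group $\{1,i\}$ has value $1/K$, so $WGSO(2)=RP$.

Now consider a term of (5). If $1\in\Gamma$, average its objective over $x=(0,0)$ and $x=(1,1)$. Otherwise, average over $(0,1)$ and $(1,0)$. The term is at most $(\lambda^\Gamma_1+\lambda_2^\Gamma)/2$, plus $\alpha_\Gamma(k-1)/K$ if $1\in\Gamma$. These upper bounds sum to $(k-1)/K$. □

### 3.3 Counterexamples for smaller groups

**Proposition 2** *Fix $k_1$ and $r$ with $\ell\ge1$, and let $\eta=2^{k_1}(r+1)$.*

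*(a) For every $K\ge\eta$, some instance of (C1) has $WGSO(\eta-1)=WS<RP$.*

*(b) For every $K\ge\eta-\ell$, some instance of (C1) has $LGSO(k)<RP$ for all $k<\eta-\ell$.*

*If $r=0$, both instances can also be taken to satisfy (C2).*

**Proof.** Let $x=(x^I,x^C)$ range over $\mathbb Z_+^{k_1}\times\mathbb R_+^r$, or over $\{0,1\}^{k_1}$ for (C2). Let $\Delta\subset\mathbb R^r$ consist of the origin and the unit vectors. The set $\Omega=\{0,1\}^{k_1}\times\Delta$ has $\eta$ points.

For $s\in\Delta$, let $\sigma_s$ be the affine function equal to 1 at $s$ and to 0 on the rest of $\Delta$. For $\omega=(w,s)\in\Omega$, put

$$\varphi_\omega(x)=\max\Big\{0,\ \sigma_s(x^C)-\sum_{j:w_j=0}x^I_j-\sum_{j:w_j=1}(1-x_j^I)\Big\}.$$

This is a linear recourse function. It equals 1 at $\omega$ and 0 on the rest of $\Omega$. For any feasible $x$, the choice $w_j=\min\{x_j^I,1\}$ gives

$$\sum_{\omega\in\Omega}\varphi_\omega(x)\ge\sum_{s\in\Delta}\varphi_{(w,s)}(x)\ge\sum_{s\in\Delta}\sigma_s(x^C)=1.\tag{6}$$

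(a) Use one scenario with cost $\varphi_\omega$ for each $\omega\in\Omega$, and give the other scenarios zero cost. Then $WS=0$, and $RP=1/K$ by (6). Every group of size $\eta-1$ omits some $\omega$, and all its scenarios cost zero at $x=\omega$. Thus $WGSO(\eta-1)=0$.

(b) Let $\Omega_0\subseteq\Omega$ consist of the origin and the unit vectors of $\mathbb R^\ell$. Use one scenario, labeled $*$, with cost $\sum_{\omega\in\Omega_0}\varphi_\omega$, and one with cost $\varphi_\omega$ for each $\omega\in\Omega\setminus\Omega_0$. Give the other scenarios zero cost. There are $\eta-\ell$ scenarios with nonzero cost, and by (6) every point of $\Omega$ is optimal for $(EF)$.

Suppose that a $k$-split has value $RP$. At any point of $\Omega$, the group objectives sum to $RP$, so each of them attains its minimum there. Thus each group objective is constant on $\Omega$. On $\Omega_0$ it equals $t_*^\Gamma+(\lambda^\Gamma)^Tx$, which forces $\lambda^\Gamma=0$. At the other points we then obtain $t_\omega^\Gamma=t_*^\Gamma$.

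If $k<\eta-\ell$, every group omits one of these scenarios. Hence $t_*^\Gamma=0$ for all $\Gamma$, contradicting $\sum_\Gamma t^\Gamma=\pi$. □

**Proposition 3** *In each of the following settings, there is an instance with complete recourse and only random right-hand sides such that $LGSO(K-1)=WS<RP$.*

*(a) Case (C3), with any $k_1\ge1$ and $D\ge2$, with $n_2=3k_1+2$ and $K=D^{k_1}$.*

*(b) Any $K\ge2$, with one continuous first-stage variable, one integer recourse variable, and matrices that do not depend on $K$.*

**Proof.** We construct bounded functions $Q_i\ge0$ with two properties: $\sum_iQ_i$ is bounded away from zero, and for every $j$ there is a point at which all $Q_i$ with $i\ne j$ vanish. The first-stage set will be $\mathbb Z_+^{k_1}$ or $\mathbb R_+$.

These properties give $WS=0<RP$. A negative component of $\lambda^\Gamma$ makes its subproblem unbounded, so a split of finite value has all $\lambda^\Gamma=0$. Every group of size $K-1$ then has value zero, as required.

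(a) For $\tau\in\{0,\dots,D-1\}^{k_1}$, let $Q_\tau(x)$ be the minimum of $\theta$ subject to

$$Dy_j+s_j=x_j+D-\tau_j,\qquad s_j+s_j'=D-1\quad(j\le k_1),\qquad\theta+\sum_js_j-\theta'=1,$$

where all variables are nonnegative and $y$ is integral. Then $s_j$ is the residue of $x_j-\tau_j$ modulo $D$. Thus $Q_\tau(x)=1$ if $x\equiv\tau\pmod D$, and $Q_\tau(x)=0$ otherwise. Both properties follow.

Dividing the $y$-columns by $D$ makes the recourse matrix totally unimodular, since it then arises from a row of ones by appending signed unit rows and columns. Hence $DB^{-1}$ is integral for every basis $B$ of $[W\ \ I]$, and $D$ is admissible.

(b) Let

$$Q_i(x)=\min\Big\{y_2:\ x+\frac iK\le y_1\le x+\frac{i+K-2}K+y_2,\ \ y_1\in\mathbb Z_+,\ y_2\ge0\Big\}.$$

With $s_i(x)=\lceil x+i/K\rceil-x-i/K$, we have $Q_i(x)=\max\{0,s_i(x)-(K-2)/K\}$. The numbers $s_i(x)$ are $K$ points of $[0,1)$ with spacing $1/K$. The largest is at least $(K-1)/K$, so $\sum_iQ_i\ge1/K$. At $x=(K+1-j)/K$, only $s_j$ exceeds $(K-2)/K$. □

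## 4 Upper bounds from group subproblems

We now return to $EGSO$. Theorem 1 applies to every group subproblem, and this limits how quickly $EGSO$ can grow. Define the *excess*

$$e(\Gamma,t)=z(\Gamma,t,0)-\sum_{i\in\Gamma}t_iz^*(\{i\}),\qquad e(\Gamma)=e(\Gamma,\pi^\Gamma).$$

It is nonnegative by (3). Each scenario lies in $\binom{K-1}{k-1}$ groups of size $k$, so (2) gives

$$E(k):=EGSO(k)-EGSO(1)=\binom{K-1}{k-1}^{-1}\sum_{\Gamma\in\mathcal P_k(S)}e(\Gamma).\tag{7}$$

The next lemma uses a decomposition into small nonnegative terms, of the kind studied for set functions in [13].

**Lemma 5** *In each of (C1)–(C3), every $\Gamma\in\mathcal P_{k+1}(S)$ with $k\ge1$ satisfies*

$$\sum_{j\in\Gamma}e(\Gamma\setminus\{j\})\ge(k+1-\eta)\,e(\Gamma).$$

**Proof.** The claim is trivial if $k+1\le\eta$. Otherwise, regard $GR(\Gamma)$ as an SMIP. It satisfies the standing assumption, has the same costs $u_i$, and belongs to the same case with a level no larger than $\eta$. By Theorem 1 and homogeneity, there are vectors $t^C\ge0$ supported in $C\in\mathcal P_\eta(\Gamma)$ such that

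$$\sum_Ct^C=\pi^\Gamma,\qquad e(\Gamma)=\sum_Ce(C,t^C).$$

Fix $j\in\Gamma$ and an optimal solution of $GR(\Gamma\setminus\{j\})$. By (3),

$$e(\Gamma\setminus\{j\})=\sum_{i\in\Gamma\setminus\{j\}}\pi_i\big(u_i-z^*(\{i\})\big)\ge\sum_{C\not\ni j}\sum_{i\in C}t_i^C\big(u_i-z^*(\{i\})\big)\ge\sum_{C\not\ni j}e(C,t^C).$$

Summing over $j$ proves the claim, since each $C$ omits $k+1-\eta$ elements of $\Gamma$. □

**Definition 4** *For $\eta\le k\le K$, let*

$$UGSO(k)=EGSO(1)+\frac{\binom{K-1}{\eta-1}}{\binom{k-1}{\eta-1}}\,[EGSO(k)-EGSO(1)].$$

This quantity uses only the values needed for $EGSO(1)$ and $EGSO(k)$. It is always finite, whereas the upper bounds of [24] equal $+\infty$ if all candidate first-stage solutions are infeasible.

**Theorem 2** *Under the standing assumption, in each of (C1)–(C3) and for any reference scenario,*

$$(k+1-\eta)E(k+1)\le kE(k),\qquad1\le k<K.\tag{8}$$

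*Consequently,*

$$0\le EGSO(k+1)-EGSO(k)\le\frac{\eta-1}{k}\,[RP-EGSO(1)].\tag{9}$$

*If $\eta\le K$, then also*

$$RP=UGSO(K)\le UGSO(K-1)\le\cdots\le UGSO(\eta).\tag{10}$$

*In particular, $EGSO(k)$ closes at least the fraction $\binom{k-1}{\eta-1}/\binom{K-1}{\eta-1}$ of the gap $RP-EGSO(1)$ for every $k\ge\eta$.*

**Proof.** Sum Lemma 5 over $\mathcal P_{k+1}(S)$. Each group of size $k$ occurs $K-k$ times on the left. By (7),

$$(K-k)\binom{K-1}{k-1}E(k)\ge(k+1-\eta)\binom{K-1}{k}E(k+1).$$

Since $(K-k)\binom{K-1}{k-1}=k\binom{K-1}{k}$, this is (8).

Rearranging (8) gives $k[E(k+1)-E(k)]\le(\eta-1)E(k+1)$, and (9) follows from (1).

For $k\ge\eta$, we have $\binom k{\eta-1}/\binom{k-1}{\eta-1}=k/(k+1-\eta)$. So (8) says that $E(k)/\binom{k-1}{\eta-1}$ is nonincreasing, which proves (10). The last assertion restates $RP\le UGSO(k)$. □

**Proposition 4** *In (C1) and (C2), for every $k_1,r$ allowed by the case with $\ell\ge1$ and every $K\ge\eta$, there is an instance with $RP>EGSO(1)$ for which all inequalities in (8) and (10) are equalities.*

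**Proof.** In the instance of Proposition 2(a), $EGSO(1)=0$. Moreover, $e(\Gamma)=1/K$ if $\Gamma$ contains all $\eta$ scenarios with nonzero cost, and $e(\Gamma)=0$ otherwise. Hence $E(k)=0$ for $k<\eta$, and for $k\ge\eta$,

$$E(k)=\frac1K\,\frac{\binom{K-\eta}{k-\eta}}{\binom{K-1}{k-1}}=RP\,\frac{\binom{k-1}{\eta-1}}{\binom{K-1}{\eta-1}}.\qquad\square$$

**Remark 1** Sandıkçı et al. [24] conjecture that $EGSO(k+1)-EGSO(k)$ is nonincreasing in $k$. This fails already for a linear program with one first-stage variable. Take $x\in[0,1]$, $K=4$, $Q_1=Q_2=x$ and $Q_3=Q_4=1-x$. Then

$$\big(EGSO(1),\dots,EGSO(4)\big)=\big(0,\tfrac13,\tfrac13,\tfrac12\big),$$

with increments $\frac13,0,\frac16$. Theorem 2 supplies what remains true. The increments lie below the decreasing envelope (9), and for $\eta=2$ the *average* increment $E(k)/(k-1)$ is nonincreasing.

## 5 Computing the bounds

The proof of Theorem 1 uses the facets of $P$, but computing $WGSO(k)$ requires neither these facets nor the penalty $L$. Kelley's cutting-plane method [17] needs only linear programs and subproblems with the constraints of $GR(\Gamma)$, $|\Gamma|=k$. Start with the equal split and empty lists $U_\Gamma$.

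1. Solve the subproblems for the current split. Add the cost vector $(u_i)_{i\in\Gamma}$ of each optimal solution to $U_\Gamma$.
2. Stop if the value of the current split equals the value of the most recent linear program in Step 3.
3. Maximize $\sum_\Gamma\theta_\Gamma$ over $\theta$ and the $k$-splits without multipliers, subject to $\theta_\Gamma\le\sum_{i\in\Gamma}t_i^\Gamma u_i$ for all $u\in U_\Gamma$ and all $\Gamma$. Make the optimal split current and return to Step 1.

**Proposition 5** *Under the standing assumption, the first round gives $EGSO(k)$, every round gives a lower bound on $RP$, and the method stops after finitely many rounds with $WGSO(k)$.*

**Proof.** Every split has value at most $WGSO(k)$. The linear program has a finite value that is at least $WGSO(k)$, so the stopping rule is correct.

By Meyer's theorem, the convex hull of the feasible cost vectors of a group is a polyhedron. If a round after the first does not stop, then $\theta_\Gamma>z(\Gamma,t^\Gamma,0)$ for some $\Gamma$. The face of that group's polyhedron on which $t^\Gamma$ is minimized contained no listed vector before the round, and it contains one afterwards. There are finitely many groups and faces. □

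We have not carried out numerical experiments, and Proposition 5 gives no useful bound on the number of rounds.

## 6 Discussion and future work

In (C1)–(C3), the group size needed for an exact bound is controlled by the first stage and, for general integer variables with integer recourse, by the arithmetic of the matrices. The same number $\eta$ controls the worst-case convergence of the hierarchy in [24]. The level is exponential in $k_1$, which Proposition 2 shows to be unavoidable.

Two questions remain. In (C3), our lower bound $D^{k_1}$ and upper bound $(2n_2D)^{k_1}$ differ by a factor independent of $D$, and we do not know whether the dependence on $n_2$ can be removed. Also, an exact split needs at most $K+\ell$ groups, while each round in Section 5 examines all $\binom Kk$ of them. A rule for finding the useful groups without enumeration, perhaps along the lines of [23], would make these bounds more practical.

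## References

[1] Averkov, G., Weismantel, R.: Transversal numbers over subsets of linear spaces. Advances in Geometry **12**, 19–28 (2012)

[2] Baes, M., Oertel, T., Weismantel, R.: Duality for mixed-integer convex minimization. Mathematical Programming **158**, 547–564 (2016)

[3] Bakir, I., Boland, N., Dandurand, B., Erera, A.: Sampling scenario set partition dual bounds for multistage stochastic programs. INFORMS Journal on Computing **32**, 145–163 (2020)

[4] Basu, A., Conforti, M., Cornuéjols, G., Weismantel, R., Weltge, S.: Optimality certificates for convex minimization and Helly numbers. Operations Research Letters **45**, 671–674 (2017)

[5] Birge, J.R.: The value of the stochastic solution in stochastic linear programs with fixed recourse. Mathematical Programming **24**, 314–325 (1982)

[6] Carøe, C.C., Schultz, R.: Dual decomposition in stochastic integer programming. Operations Research Letters **24**, 37–45 (1999)

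[7] Cifuentes, D., Dey, S.S., Xu, J.: Lagrangian dual with zero duality gap that admits decomposition. arXiv:2411.12085 (2024)

[8] Cook, W., Fonlupt, J., Schrijver, A.: An integer analogue of Carathéodory's theorem. Journal of Combinatorial Theory, Series B **40**, 63–70 (1986)

[9] Cslovjecsek, J., Koutecký, M., Lassota, A., Pilipczuk, M., Polak, A.: Parameterized algorithms for block-structured integer programs with large entries. arXiv:2311.01890 (2023)

[10] Eisenbrand, F., Rothvoss, T.: A parameterized linear formulation of the integer hull. arXiv:2501.02347 (2025)

[11] Escudero, L.F., Garín, M.A., Pérez, G., Unzueta, A.: Scenario cluster decomposition of the Lagrangian dual in two-stage stochastic mixed 0–1 optimization. Computers & Operations Research **40**, 362–377 (2013)

[12] Feizollahi, M.J., Ahmed, S., Sun, A.: Exact augmented Lagrangian duality for mixed integer linear programming. Mathematical Programming **161**, 365–387 (2017)

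[13] Feige, U., Feldman, M., Immorlica, N., Izsak, R., Lucier, B., Syrgkanis, V.: A unifying hierarchy of valuations with complements and substitutes. Proceedings of AAAI (2015)

[14] Hewitt, M., Maggioni, F., Spinelli, A.: A novel L-shaped refinement chain cuts method for two-stage stochastic programs. arXiv:2606.02469 (2026)

[15] Hoffman, A.J.: Binding constraints and Helly numbers. Annals of the New York Academy of Sciences **319**, 284–288 (1979)

[16] Jansen, K., Ohnesorge, F., Wambsganz, C.: A fixed-parameter algorithm for 4-block integer programming. arXiv:2609.23711 (2026)

[17] Kelley, J.E.: The cutting-plane method for solving convex programs. Journal of the Society for Industrial and Applied Mathematics **8**, 703–712 (1960)

[18] Ligthart, K.: Value functions of separable convex integer programs are periodically convex. arXiv:2606.30330 (2026)

[19] Maggioni, F., Allevi, E., Bertocchi, M.: Monotonic bounds in multistage mixed-integer stochastic programming. Computational Management Science **13**, 423–457 (2016)

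[20] Maggioni, F., Pflug, G.Ch.: Bounds and approximations for multistage stochastic programs. SIAM Journal on Optimization **26**, 831–855 (2016)

[21] Maggioni, F., Spinelli, A.: A survey on bounding techniques for stochastic optimization problems. arXiv:2612.50172

[22] Meyer, R.R.: On the existence of optimal solutions to integer and mixed-integer programming problems. Mathematical Programming **7**, 223–235 (1974)

[23] Ryan, K., Ahmed, S., Dey, S.S., Rajan, D., Musselman, A., Watson, J.-P.: Optimization-driven scenario grouping. INFORMS Journal on Computing **32**, 805–821 (2020)

[24] Sandıkçı, B., Kong, N., Schaefer, A.J.: A hierarchy of bounds for stochastic mixed-integer programs. Mathematical Programming **138**, 253–272 (2013). Statements are cited from the preprint version.

[25] Sandıkçı, B., Özaltın, O.Y.: A scalable bounding method for multistage stochastic programs. SIAM Journal on Optimization **27**, 1772–1800 (2017)

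[26] Song, Y., Luedtke, J.: An adaptive partition-based approach for solving two-stage stochastic programs with fixed recourse. SIAM Journal on Optimization **25**, 1344–1367 (2015)

[27] Zhang, P., Jiang, R.: Generalized dual decomposition. arXiv:2605.14273 (2026)
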